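\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ep}{\varepsilon}

\title[Controllability of Navier--Stokes equations with memory]{Local exact controllability of 2D and 3D Navier--Stokes equations with memory around parallel flows: analytic data and a fixed control region along the boundary}
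\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Stokes equations with viscosity $\eta$ and memory kernel $\kappa e^{-\lambda t}$ are not null controllable by a fixed localized control, and their spectrum accumulates at $-\nu_0=-(\lambda+\kappa/\eta)$. We show that, for analytic data, the convective term of the Navier--Stokes equations removes this obstruction in two and three dimensions. The control acts in a fixed, arbitrarily thin neighbourhood of the whole boundary. The reference steady state may be arbitrarily large. On the uncontrolled region it must extend holomorphically to an explicit complex domain, and its vorticity must be independent of one coordinate. Any two states close to it in the supremum norm over that domain can be joined exactly, in velocity and in memory, in any positive time. In particular, they can be stabilized in finite time. Conversely, for any control region and any control, decay at a rate above $\nu_0$ forces the initial velocity to be analytic on every open uncontrolled set where the steady state and the initial memory are analytic.
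\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Navier--Stokes equations with memory; Exact controllability; Finite-time stabilization; Return method; Holomorphic functions.\\[1mm]
\noindent\textbf{MSC Classification (2020).} 35Q30 $\cdot$ 93B05 $\cdot$ 93C20 $\cdot$ 76A10

\section{Introduction}
The stress in a viscoelastic fluid depends on the past of the flow. To put such a fluid in a steady state and leave it there, a controller has to prescribe both the velocity and the stored history, including at points where it never acts. This article asks whether that can be done in finite time.

\subsection{Model problem and formulation}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded $C^2$ domain, let $\Oc\subset\Omega$ be open, and let $\eta,\kappa,\lambda>0$ and $f_\infty\in L^2(\Omega)^d$. Following Akram, Bag and Mohan \cite{ABM}, we consider
\begin{equation}\label{eq:int}
y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla q-\kappa\int_0^te^{-\lambda(t-s)}\Delta y(s)\,ds=f_\infty+u\mathbf 1_{\Oc},\qquad \dv y=0,
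\end{equation}
with $y=0$ on $\partial\Omega$ and $y(0)=y_0$. This is the case $w_0=0$ of the coupled system
\begin{equation}\label{eq:cpl}
\left\{\begin{aligned}
&y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla q-\kappa\Delta w=f_\infty+u\mathbf 1_{\Oc},\qquad w_t+\lambda w=y,\\
&\dv y=\dv w=0,\qquad y|_{\partial\Omega}=w|_{\partial\Omega}=0,\qquad (y,w)(0)=(y_0,w_0).
\end{aligned}\right.
\end{equation}
We call $w$ the memory and $(y,w)$ the state. Let $D(A_0)$ be the space of divergence-free fields in $H^2\cap H^1_0$. A strong solution has $y\in L^2(D(A_0))\cap H^1(L^2)$ and $w\in H^1(D(A_0))$ on bounded time intervals. A steady state is a solution $y_\infty\in D(A_0)$ of
\begin{equation}\label{eq:std}
-(\eta+\kappa/\lambda)\Delta y_\infty+(y_\infty\cdot\nabla)y_\infty+\nabla q_\infty=f_\infty .
\end{equation}
Then $(y_\infty,y_\infty/\lambda)$ is an equilibrium of \eqref{eq:cpl} with $u=0$, and reaching it means stabilization in finite time. We put $\nu_0=\lambda+\kappa/\eta$.

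\subsection{Literature survey and motivations}
In \cite{ABM}, small steady states of \eqref{eq:int} are locally stabilized by feedback at any rate below $\lambda$, and the zero state at any rate below $\nu_0$. Earlier results are \cite{AM} for the Burgers equation and \cite{Mun} for boundary feedback. The eigenvalues of the Stokes system with memory accumulate at $-\nu_0$. Such an accumulation point limits the rates that bounded linear feedback can achieve; see also \cite{SN}.

The known results on null controllability point in the same direction. With a fixed control region it fails for heat equations with memory \cite{IP,GI,SV}, unless the kernel is of a special form. The Stokes system with memory is approximately controllable \cite{DF}. However, Fern\'andez-Cara, Machado and Souza \cite{FMS} proved that it is not null controllable, even with controls on the whole boundary. The usual remedy is a control region that moves and sweeps the domain \cite{CRZ,CZZ,WZZ}.

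All these obstructions concern linear equations. It is natural to ask whether $\nu_0$ is a true limit for the nonlinear system \eqref{eq:cpl}. We find that the answer depends on the analyticity of the initial state.

\subsection{Contributions, Methodology, and Novelty}
Let $B_R\subset\R^d$ be the ball of radius $R$ centred at the origin, and let
\[
E_R=\{\zeta=x+i\xi\in\mathbb C^d:\ |x|+|\xi|<R\}.
\]
Our controllability theorem uses two hypotheses. The first says that $\Oc$ contains a neighbourhood of the boundary, however thin.
\begin{itemize}
\item[(H1)] The set $K=\Omega\setminus\Oc$ is compact. We fix $R_0>0$ and a nonempty open set $\Omega_0$ with $K\subset\Omega_0\Subset\Omega\cap B_{R_0}$.
\end{itemize}
If a field $g$ agrees on $\Omega_0$ with a holomorphic field on $E_{R_0}$, we denote by $[g]$ the supremum norm of that extension. Otherwise we set $[g]=\infty$. The second hypothesis concerns the reference flow $\bar y$.
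\begin{itemize}
\item[(H2)] $[\bar y]\le M$ for some finite $M$, and $\partial_1\curl\bar y=0$ in $\Omega_0$.
\end{itemize}
Neither smallness nor stability of $\bar y$ is required. In $\Omega_0$ it may be the state of rest, or a Couette, Poiseuille or Kolmogorov flow of any amplitude. For $d=3$ it may be any entire steady flow depending only on $(x_2,x_3)$. We prove the following.
\begin{enumerate}
\item Under (H1) and (H2), any two states close to $(\bar y,\bar y/\lambda)$ in the sense of $[\,\cdot\,]$ can be joined exactly in any time $T>0$ (Theorem \ref{th:main}). This is a nonlinear effect: the system linearized at rest cannot bring even one sinusoidal shear wave to rest (Remark \ref{rem:lin}).
\item Assume (H1), that $f_\infty$ is a gradient in $\Omega_0$, and that $[y_0]$ is small. Then \eqref{eq:int} can be stabilized in finite time to any steady state with $[y_\infty]$ small. It can also be stabilized in finite time to steady states that are Couette or Poiseuille flows of any amplitude in $\Omega_0$ (Corollary \ref{cor}).
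\item For any $\Oc$ and any control, stabilization at a rate above $\nu_0$ forces $y_0$ to be analytic on every open uncontrolled set where $y_\infty$ and $w_0$ are analytic (Theorem \ref{th:nec}). Thus analytic data cannot be replaced in (1) by smooth data, or by Gevrey data of any order greater than one.
\end{enumerate}
The controls in (1) and (2) are open loop. We do not know whether (H1), the invariance of the vorticity, or the smallness of the perturbation can be removed. In particular, our results do not contain those of \cite{ABM}, which allow any $\Oc$ and Sobolev data.

The proof of (1) has three steps. First, the linearized system has \emph{approximate loops}: motions that start and end at equilibrium and pass through an arbitrarily prescribed holomorphic velocity. They solve the equation up to an error $\gamma$ and have size of order $\gamma^{-3}$. Second, a brief uniform stream translates the vorticity but leaves the memory in place. If a loop is translated by a small distance $a$ when its velocity is $b$, it leaves behind the velocity $-a\partial_1b$. This acts as an impulsive control on the whole uncontrolled region, and it reduces a state of size $\ep$ to size $\ep^{1+1/1200}$. Third, we repeat the operation on time intervals of summable lengths, with summable losses in the radius $R$.

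Several tools are borrowed. The use of an auxiliary potential flow comes from Coron's return method \cite{Cor}. The domain $E_R$, the contour shift and the Wick rotation were used by Strohmaier and Waters \cite{SW}, who showed that $E_R$ is the optimal domain of holomorphy for reachable states of the heat equation in $B_R$. Semilinear heat equations without memory are controlled in holomorphic spaces in \cite{LR,ETS}, and the narrowed domain in Lemma \ref{lem:K} follows \cite{ETS}. Lemma \ref{lem:obs} combines a weight of Fursikov--Imanuvilov type \cite{FI} with the Bukhgeim--Klibanov treatment of time integrals \cite{BK}. For iteration in time, see \cite{Mar}. Theorem \ref{th:nec} uses the parameter trick of \cite{Ang,EPS}.

\subsection{Organization}
Section \ref{sec:lin} constructs the approximate loops. Section \ref{sec:full} proves controllability and finite-time stabilizability of the full system. Section \ref{sec:nec} shows that analyticity is necessary.

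\section{Linearized System}\label{sec:lin}
Replacing $(t,y,w,\lambda,\kappa)$ by $(\eta t,y/\eta,w,\lambda/\eta,\kappa/\eta^2)$, we assume from now on that $\eta=1$, so that $\nu_0=\lambda+\kappa$.

\subsection{Holomorphic Setting}
Let $\mathcal H_R$ be the space of bounded holomorphic fields on $E_R$, with the supremum norm $\|\cdot\|_R$, and let $X_R$ be its divergence-free subspace. We use the Cauchy estimate $\|\nabla f\|_{R-\delta}\le C\delta^{-1}\|f\|_R$ without comment. We write $f\equiv g$ if $\curl(f-g)=0$, that is, if $f-g$ is a gradient.

Up to and including Proposition \ref{prop:step}, $\lambda$ and $\kappa$ are real numbers of any sign, and $Y\in X_{R_0}$ is any complex field with $\|Y\|_{R_0}\le M$. Put
\begin{gather*}
D=\partial_t+\lambda,\qquad Lz=(Y\cdot\nabla)z+(z\cdot\nabla)Y,\\
\Pc v=(\partial_t-\Delta+L)Dv-\kappa\Delta v,\qquad \Nc(v)=\Pc v+(Dv\cdot\nabla)Dv .
\end{gather*}
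If $Y$ is the reference steady flow and $v=w-Y/\lambda$, then $Dv=y-Y$, and the uncontrolled equation reads $\Nc(v)\equiv0$. We consider $v\in H^2(I;X_R)$ on a time interval $I$, with no boundary condition. The \emph{state} of $v$ at time $t$ is $(Dv(t),v(t))$. Solutions with matching states can be concatenated.

For a scalar function $\psi(t)$,
\begin{equation}\label{eq:comm}
\Pc(\psi v)=\psi\Pc v+\psi''v+\psi'(2\partial_t+\lambda+L-\Delta)v .
\end{equation}
In terms of $p=(\partial_t+\nu_0)v$, a variable also used in \cite{ABM},
\begin{equation}\label{eq:p}
Dv=p-\kappa v,\qquad \Pc v=p_t-\Delta p+L(p-\kappa v)-\kappa(p-\nu_0v).
\end{equation}
Since $iE_R=E_R$, we can define the Wick rotation
\begin{equation}\label{eq:wick}
\tilde v(t,\zeta)=-i\,v(-t,i\zeta),\qquad \tilde Y(\zeta)=iY(i\zeta),\qquad \tilde\lambda=-\lambda,\qquad\tilde\kappa=-\kappa .
\end{equation}
The chain rule gives $\tilde D\tilde v=i\,Dv$, $\tilde\Pc\tilde v=-i\,\Pc v$ and $\tilde\Nc(\tilde v)=-i\,\Nc(v)$, the right sides being evaluated at $(-t,i\zeta)$. So the rotation reverses time and preserves our class of equations and all norms.

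\smallskip
\noindent\emph{Conventions.} Fix $R_1\in(0,R_0)$ and let $0<\delta\le\delta_0$. The positive constants $C,c,\delta_0$ depend only on $R_0,R_1,M,|\lambda|,|\kappa|$. We write
\[
\Lambda=\exp(\delta^{-C}),\qquad R'=R-C\delta,
\]
where $C$ may increase from line to line. All radii lie in $[R_1/2,R_0]$; when we start from $R\ge R_1$, this holds if $\delta_0$ is small. The symbol $O(A)$ stands for a field with $\|\cdot\|_{R'}\le\Lambda A$ at each time under consideration.

\smallskip
Let $\alpha=1+\delta/(4R_0)$ and $G=\{x+i\xi:|x|+\alpha|\xi|<R-\delta/4\}$, so that $E_{R-\delta/2}\subset G\subset E_R$. Let $\Ab$ be the Banach algebra of bounded functions on $B_R\cup G$ that are continuous on $B_R$ and holomorphic on $G$, with the supremum norm $|\cdot|_*$. We use the same notation for vectors and matrices. Fix a real radial $\chi\in C_c^\infty(B_R)$ with $\chi=1$ on $B_{R-\delta/4}$ and $|\nabla\chi|\le C/\delta$. Let $\Pb$ be the Leray projection on $\R^d$. For $I=[t_0,t_1]$, put
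\[
\Kc_\theta h(t)=\theta\int_{t_0}^te^{\theta(t-s)\Delta}\Pb h(s)\,ds,\qquad \Kc=\Kc_1 .
\]

\begin{Lemma}\label{lem:K}
Let $|I|\le1$, $f,g\in L^4(I;\Ab)$ and $h=\chi f+\dv(\chi g)$.
\begin{itemize}
\item[(a)] For complex $\theta$ with $|\theta-1|<c\delta$, the function $\Kc_\theta h\in C(I;\Ab)$ depends holomorphically on $\theta$, and for some constant $C_0>0$,
\[
\sup_I|\Kc_\theta h|_*\le\delta^{-C_0}|I|^{1/4}\|(f,g)\|_{L^4(I;\Ab)} .
\]
\item[(b)] The field $p=\Kc h$ is divergence free, satisfies $p_t-\Delta p\equiv f+\dv g$ in $E_{R-\delta}$, and obeys $\|p_t(t)\|_{R-\delta}\le\delta^{-C}|(p,f,g)(t)|_*$. If $f,g$ are continuous in time, so is $p_t$.
\end{itemize}
\end{Lemma}

\begin{proof}
We claim that for $f\in\Ab$, $t>0$ and $|\beta|\le3$,
\begin{equation}\label{eq:heat}
|\partial^\beta e^{\theta t\Delta}(\chi f)|_*\le\delta^{-C}t^{-|\beta|/2}(1+t)^{-1}|f|_* .
\end{equation}
For $t\ge1$, or at real points, this follows directly from the heat kernel. Let $t\le1$ and $\zeta_0=x_0+i\xi_0\in G$ with $\xi_0\ne0$. In the convolution integral, replace $\R^d$ by the contour
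\[
\zeta(x)=x+i\xi_0\Big(1-\frac{|x-x_0|}{\alpha|\xi_0|}\Big)_+ .
\]
The region swept by the deformation is a compact subset of $G$, so Cauchy's theorem on each line parallel to $\xi_0$ justifies it. The Jacobian has modulus at most $2$, and $|\operatorname{Im}(\zeta_0-\zeta(x))|\le|x-x_0|/\alpha$. Hence
\[
\operatorname{Re}\big[(\zeta_0-\zeta(x))\cdot(\zeta_0-\zeta(x))/\theta\big]\ge c\delta|x-x_0|^2
\]
when $|\theta-1|/\delta$ is small. Integrating the resulting Gaussian proves \eqref{eq:heat}.

By the Fourier transform,
\begin{equation}\label{eq:leray}
e^{\theta t\Delta}\Pb=e^{\theta t\Delta}+\theta\int_t^\infty\nabla\dv e^{\theta s\Delta}\,ds .
\end{equation}
Thus $|e^{\theta t\Delta}\Pb h|_*\le\delta^{-C}t^{-1/2}|(f,g)|_*$, and H\"older's inequality gives (a).

For (b), we have $p_t=\Delta p+\Pb h$ and $\Pb h\equiv h$. Apply \eqref{eq:leray} with $t=0$ and $\theta=1$. On $E_{R-\delta}$, bound the integrand by \eqref{eq:heat} when $s\ge1$, and by \eqref{eq:heat} with $\beta=0$ and the Cauchy estimate when $s\le1$. This gives $\|\Pb h\|_{R-\delta}\le\delta^{-C}|(f,g)|_*$.
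\end{proof}

We now fix two time scales,
\[
S=\delta^{4C_0+8},\qquad\tau=\delta^2S .
\]
For $|I|\le2S$, the constant in Lemma \ref{lem:K}(a) is at most $\delta$. Let $Jp(t)=\int_{t_0}^te^{-\nu_0(t-s)}p(s)\,ds$ and
\begin{equation}\label{eq:L}
\Lc p=\dv\big(\chi(Y\otimes z+z\otimes Y)\big)-\kappa\chi(p-\nu_0Jp),\qquad z=p-\kappa Jp .
\end{equation}
By \eqref{eq:p}, $\Pc Jp=p_t-\Delta p+\Lc p$ where $\chi=1$, for divergence-free $p$. The operator $\Kc\Lc$ has norm at most $C\delta$ on $C(I;\Ab)$.

\begin{Lemma}\label{lem:free}
Every state of norm at most $1$ in $X_R\times X_R$ is the initial state of a solution of $\Pc v\equiv0$ with $\|v\|_{C^2([0,2S];X_{R'})}\le\Lambda$. This solution extends holomorphically in $t$ to the disc $|t-S/2|<c\delta S$, with $\|v(t)\|_{R'}\le\Lambda$ there.
\end{Lemma}

\begin{proof}
Let $\bar v$ be the affine function of $t$ with the given initial state. Then $F=\Pc\bar v$ is affine in $t$, with values in $\mathcal H_{R-\delta}$. Working with the radius $R-\delta$, solve $p=-\Kc(\chi F+\Lc p)$ by a Neumann series. Then $v=\bar v+Jp$ is the required solution.

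For real $\theta$ near $1$, the function $p_\theta(t)=p(\theta t)$ solves the same equation on $[0,S]$, with $\Kc$, $F(t)$ and $J$ replaced by $\Kc_\theta$, $F(\theta t)$ and $\theta\int_0^te^{-\nu_0\theta(t-s)}(\cdot)\,ds$. That Neumann series converges uniformly for complex $\theta$ with $|\theta-1|<c\delta$. Evaluation at $t=S/2$ gives the extension.
\end{proof}

\subsection{Approximate Loops}
In the next two lemmas only, $I=[-\tau,\tau]$, and $J$ in \eqref{eq:L} is the operator
\[
Jp(t)=\int_{\pm\tau}^te^{-\nu_0(t-s)}p(s)\,ds\qquad\text{for }\pm t>0 .
\]
The bound on $\Kc\Lc$ is unchanged. The transpose of $J$ for the bilinear pairing integrates from the middle of $I$:
\[
J^{\mathsf t}\phi(t)=-\int_0^te^{\nu_0(t-s)}\phi(s)\,ds .
\]
With $\hat\phi=\phi-\kappa J^{\mathsf t}\phi$, we have
\[
\Lc^{\mathsf t}\phi=-\chi\Big((Y\cdot\nabla)\hat\phi+\sum_jY_j\nabla\hat\phi_j\Big)-\kappa\chi(\phi-\nu_0J^{\mathsf t}\phi).
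\]
Put $\Mc\phi=-\phi_t-\Delta\phi+\Lc^{\mathsf t}\phi$ and $\mathcal A=B_{4R_0}\setminus\overline{B_{3R_0}}$.

\begin{Lemma}\label{lem:obs}
Every smooth divergence-free field $\phi$ on $I\times\R^d$ satisfies
\[
\|\phi\|_{L^2((-\tau/2,\tau/2)\times B_{R_0})}\le\Lambda Z,\qquad Z=\|\curl\Mc\phi\|_{L^2(I\times B_{4R_0})}+\|\phi\|_{L^2(I;H^2(\mathcal A))}.
\]
\end{Lemma}

\begin{proof}
Fix $x_*$ with $|x_*|=5R_0$, and put
\[
\tilde x=x-x_*,\qquad \varpi(t)=\frac{\delta^{-3}}{\tau^2-t^2},\qquad\varphi=\tfrac12\varpi(t)\big(|\tilde x|^2-100R_0^2\big).
\]
On $B_{4R_0}$ we have $R_0\le|\tilde x|\le9R_0$. So $e^\varphi\le1$ there, and $e^\varphi$ decreases in $|t|$ and vanishes to infinite order at $\pm\tau$. Also $|\varpi'|\le2\delta^3\varpi^2$ and $|\varpi''|\le10\delta^6\varpi^3$.

Let $f$ be smooth with compact support in $I\times B_{4R_0}$, and let $g=e^\varphi f$. Then $e^\varphi(f_t+\Delta f)=P_1g+P_2g$, where
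\[
P_1=\Delta+\varpi^2|\tilde x|^2-\varphi_t,\qquad P_2=\partial_t-2\varpi\tilde x\cdot\nabla-d\varpi .
\]
Since $P_1$ is symmetric and $P_2$ is skew-symmetric,
\[
\|P_1g+P_2g\|^2\ge([P_1,P_2]g,g)=\iint4\varpi|\nabla g|^2+\big(4\varpi(\varpi^2-\varpi')|\tilde x|^2+\varphi_{tt}\big)|g|^2 .
\]
For small $\delta$ we obtain
\begin{equation}\label{eq:carl}
\iint e^{2\varphi}\big(\varpi|\nabla f|^2+\varpi^3|f|^2\big)\le C\iint e^{2\varphi}|f_t+\Delta f|^2 .
\end{equation}
The same computation at fixed $t$ proves \eqref{eq:carl} with $\Delta f$ in place of $f_t+\Delta f$.

Let $\omega=\curl\phi$, $n=|\phi|+|\nabla\phi|+|\nabla\omega|$ and $Q=\iint_{I\times B_{3R_0}}e^{2\varphi}n^2$. The second derivatives of $\phi$ enter $\curl\Lc^{\mathsf t}\phi$ only through $\nabla\omega$. Therefore
\[
|\curl\Lc^{\mathsf t}\phi|\le C\delta^{-1}\mathbf 1_{B_{R_0}}\Big(n+\Big|\int_0^tn\,ds\Big|\Big).
\]
As $e^\varphi$ decreases in $|t|$, we have $e^{\varphi(t)}|\int_0^tn\,ds|\le\int_Ie^\varphi n\,ds$. Hence $\iint e^{2\varphi}|\curl\Lc^{\mathsf t}\phi|^2\le C\delta^{-2}Q$.

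Take $\psi\in C_c^\infty(B_{4R_0})$ equal to $1$ on $B_{3R_0}$. Applying \eqref{eq:carl} to $\psi\omega$ gives
\[
\delta^{-3}\iint_{I\times B_{3R_0}}e^{2\varphi}|\nabla\omega|^2\le C\delta^{-2}Q+CZ^2 .
\]
Now apply the elliptic version to $\psi\phi$, using $|\Delta\phi|\le C|\nabla\omega|$. Together, the two estimates give $Q\le C\delta Q+CZ^2$, so $Q\le CZ^2$. Finally, $e^{-\varphi}\le\Lambda$ for $|t|\le\tau/2$.
\end{proof}

\begin{Lemma}\label{lem:jump}
For $g\in X_R$ there are solutions $m^-\in H^2(-\tau,0;X_{R'})$ and $m^+\in H^2(0,\tau;X_{R'})$ of $\Pc m^\pm\equiv0$, of norm at most $\Lambda\|g\|_R$, such that $m^\pm$ has zero state at $\pm\tau$ and
\[
Dm^+(0)-Dm^-(0)=g .
\]
\end{Lemma}

\begin{proof}
Assume $\|g\|_R=1$. Let $p_0=\vartheta(t/\tau)\mathbf 1_{t>0}\,g$, where $\vartheta\in C_c^\infty(-\frac12,\frac12)$ and $\vartheta(0)=1$. Compute $F=\Pc Jp_0$ separately on the two halves of $I$. It is supported in $[0,\tau/2]$, and $\|F(t)\|_{R-\delta}\le\Lambda$. We take $\chi$ and $\Ab$ associated with the radius $R-\delta$.

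Apply Lemma \ref{lem:obs} and the Hahn--Banach theorem to the functional $\phi\mapsto-\iint\chi F\cdot\phi$. We obtain $\Psi\in L^2(I\times B_{4R_0})$ and $u\in L^2(I;H^{-2}(\R^d))$ supported in $\overline{\mathcal A}$, both of norm at most $\Lambda$, such that
\[
\iint\Psi\cdot\curl\Mc\phi=\int_I\langle u-\chi F,\phi\rangle\,dt
\]
for all smooth divergence-free $\phi$. The field $p_1=\curl^{\mathsf t}\Psi\in L^2(I;H^{-1}(\R^d))$ is divergence free and solves
\[
\partial_tp_1-\Delta p_1=\Pb(u-\chi F-\Lc p_1).
\]
In particular $p_1\in H^1(I;H^{-3})$. Since $\phi(\pm\tau)$ is arbitrary, $p_1(\pm\tau)=0$. Hence $p_1=\Kc(u-\chi F-\Lc p_1)$.

The operator $\Lc$ maps $L^2(I;H^{-1})$ to $L^2(I;H^{-2})$ with norm at most $C/\delta$. So $\Kc\Lc$ has norm at most $C\tau^{1/2}/\delta<1$ on $L^2(I;H^{-1})$, and
\begin{equation}\label{eq:neu}
p_1=\sum_{n\ge0}(-\Kc\Lc)^n\Kc(u-\chi F).
\end{equation}

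We next show that $p_1$ is holomorphic. For $\zeta\in E_{R_0}$ and $x$ near $\overline{\mathcal A}$, we have $\operatorname{Re}(\zeta-x)\cdot(\zeta-x)\ge R_0^2$. The heat kernel and \eqref{eq:leray} therefore give
\[
\|e^{s\Delta}\Pb u(t)\|_{R_0}\le C\|u(t)\|_{H^{-2}}\qquad\text{for all }s\ge0 .
\]
Thus $\Kc u$ has norm at most $\Lambda$ in $C(I;\Ab)\cap H^1(I;X_{R'})$. Since $\Lc p$ depends only on the values of $p$ near the support of $\chi$, the series \eqref{eq:neu} also converges in $C(I;\Ab)$. By Lemma \ref{lem:K}(b), $\|p_1\|_{H^1(I;X_{R'})}\le\Lambda$. As $u$ vanishes in $B_{R_0}$, we have $\Pc Jp_1\equiv-F$ on each half of $I$.

Put $p=p_0+p_1$ and $j=Jp$. On each half of $I$ we have $\Pc j\equiv0$, and $j=j_t=0$ at $\pm\tau$. The coefficients of $\Pc$ do not depend on time, so
\[
m^\pm(t)=j(t)+\kappa\int_{\pm\tau}^te^{-\lambda(t-s)}j(s)\,ds
\]
also satisfies $\Pc m^\pm\equiv0$. Moreover $Dm^\pm=(\partial_t+\nu_0)j=p$, and $p$ has the jump $g$ at $t=0$.
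\end{proof}

\begin{Theorem}[approximate loops]\label{th:loop}
Let $g\in X_R$ and $0<\gamma<1$. There are $m\in H^2(\R;X_{R'})$ and $F\in C^1(\R;\mathcal H_{R'})$, supported in $[-S/2,S/2]$, such that
\[
Dm(0)=g,\qquad \Pc m\equiv F,\qquad F=0\ \text{ on }[-\tau,\tau],
\]
and
\[
\|F\|_{C^1}\le\Lambda\gamma\|g\|_R,\qquad\|m\|_{H^2(\R)}\le\Lambda\gamma^{-3}\|g\|_R,\qquad\|m\|_{H^2(-\tau,\tau)}\le\Lambda\|g\|_R .
\]
Here $\Lambda$ and $R'$ do not depend on $\gamma$. We call $m$ a loop through $g$ of accuracy $\gamma$.
\end{Theorem}

\begin{proof}
Assume $\|g\|_R=1$ and take $m^\pm$ from Lemma \ref{lem:jump}. Extend $m^-$ by zero for $t<-\tau$, and by Lemma \ref{lem:free} for $0<t<S$. Let $N=\lceil\log(1/\gamma)\rceil$, and for $1\le j\le N$ put
\[
t_j=(2+j/N)\tau,\qquad c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.
\]
By Lagrange interpolation, $P(t)=\sum_jc_jP(t-t_j)$ for every polynomial $P$ of degree less than $N$. Also
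\[
\sum_j|c_j|\le\sum_j\frac{(3N)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(6N)^{N-1}}{(N-1)!}\le e^{3N}\le C\gamma^{-3}.
\]
Define $\hat m(t)=m^-(t)-\sum_jc_jm^-(t-t_j)$. It solves $\Pc\hat m\equiv0$ on $(-\infty,S]$ and has $H^2$ norm at most $\Lambda\gamma^{-3}$. It equals $m^-$ for $t\le\tau$, because $t_j>2\tau$.

For $k\le2$, the function $\partial_t^km^-$ is holomorphic and $O(1)$ in a disc of radius $c\delta S$ about $S/2$. On $[S/2-4\tau,S/2]$ it therefore differs from its Taylor polynomial of degree $N-1$ by $O((C\delta)^N)$. The polynomial does not contribute to $\partial_t^k\hat m$. For small $\delta_0$ it follows that
\[
\|\partial_t^k\hat m(t)\|_{R'}\le\Lambda(Ce^3\delta)^N\le\Lambda\gamma\qquad\text{for }S/2-\tau\le t\le S/2,\quad k\le2 .
\]
Let $\mu^-=\psi\hat m$, where $\psi=1$ for $t\le S/2-\tau$, $\psi=0$ for $t\ge S/2$, and $\|\psi\|_{C^3}\le\Lambda$. By \eqref{eq:comm}, $\mu^-$ has all the properties required of $m$, except that $D\mu^-(0)=Dm^-(0)$.

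The rotation \eqref{eq:wick} turns $m^+$ into a solution on $[-\tau,0]$ with zero state at $-\tau$. Apply the same construction to it and rotate back. This gives $\mu^+$, with the same properties and $D\mu^+(0)=Dm^+(0)$. We take $m=\mu^+-\mu^-$.
\end{proof}

\section{Full System}\label{sec:full}
We now assume that
\begin{equation}\label{eq:inv}
\partial_1Y\equiv0 .
\end{equation}
To obtain real solutions, fix a sign $\varsigma=\pm1$ and put $\mathcal Cf(\zeta)=\varsigma\overline{f(\varsigma\bar\zeta)}$. A field is \emph{symmetric} if $\mathcal Cf=f$. For $\varsigma=1$ this means that it is real on $B_R$. The rotation \eqref{eq:wick} exchanges the two kinds of symmetry.

We assume that $Y$ is symmetric. Then $\mathcal C$ is an isometry that preserves gradients and commutes with $\Pc$, $\Nc$, $\Kc$ and $\Lc$. So, for symmetric data, we may replace the fields in Lemma \ref{lem:free} and Theorem \ref{th:loop} by their symmetric parts, and we always do so. Let $\eb=e_1$ if $\varsigma=1$ and $\eb=ie_1$ if $\varsigma=-1$. The vector $\eb$ is symmetric, and $\partial_\eb=\eb\cdot\nabla$ commutes with $\mathcal C$.

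\begin{Lemma}\label{lem:nl}
Let $I=[-S,S]$. Let $\bar v\in H^2(I;X_R)$ be symmetric, with $\sup_I\|D\bar v\|_R\le1$, $\Nc(\bar v)\equiv F$ and $\|F\|_{L^4(I;\mathcal H_R)}\le1$. Then there is a symmetric solution of $\Nc(v)\equiv0$ with the same initial state as $\bar v$ and
\[
\|v-\bar v\|_{H^2(I;X_{R'})}+\|v-\bar v\|_{C^1(I;X_{R'})}\le\Lambda\|F\|_{L^4(I;\mathcal H_R)} .
\]
\end{Lemma}

\begin{proof}
We may replace $F$ by its symmetric part. With $z=p-\kappa Jp$, consider
\[
p\longmapsto-\Kc\Big[\chi F+\Lc p+\dv\big(\chi(D\bar v\otimes z+z\otimes D\bar v+z\otimes z)\big)\Big].
\]
By Lemma \ref{lem:K}(a), this map preserves the symmetric part of the unit ball of $C(I;\Ab)$ and has Lipschitz constant at most $C\delta$ there. Its fixed point satisfies $\sup_I|p|_*\le\|F\|_{L^4}$. Take $v=\bar v+Jp$ and use Lemma \ref{lem:K}(b).
\end{proof}

\begin{Proposition}\label{prop:step}
Let $\beta=1/1200$. There is a constant $C_*$ with the following property. Let $R\in[R_1,R_0]$, $\delta\le\delta_0$ and $0<\ep^\beta\le\exp(-\delta^{-C_*})$, and put $R_*=R-C_*\delta$. Then every symmetric state of norm at most $\ep$ in $X_R\times X_R$ is the initial state of a symmetric solution of $\Nc(v)\equiv0$ on $[-S,S]$ such that
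\[
\|v\|_{H^2(-S,S;X_{R_*})}\le\ep^\beta,\qquad\|Dv(S)\|_{R_*}+\|v(S)\|_{R_*}\le\ep^{1+\beta}.
\]
\end{Proposition}

\begin{proof}
Put
\[
\gamma=\ep^{1/600},\qquad A=\gamma^{-7}\ep,\qquad\sigma=\gamma^{32}\tau,\qquad a=\gamma^{65}.
\]
We construct an approximate solution with zero final state and residual of order $\gamma\ep$.

\smallskip
\noindent\emph{Step 1: matching the memory.} Let $v^0$ be the solution of $\Pc v^0\equiv0$ on $[-S,S]$ with the given initial state, from Lemma \ref{lem:free}. Then $\|v^0\|_{C^2}\le\Lambda\ep$. Let $m_1$ be a loop through $v^0(0)$ of accuracy $\gamma$. Take a standard mollifier $\varrho$ in time of width $\gamma^2\tau$, and $\vartheta\in C_c^\infty(-S,S)$ with $\vartheta(0)=1$ and $\|\vartheta\|_{C^2}\le\Lambda$. Define
\[
\ell=\varrho*Dm_1+\vartheta(t)\big(v^0(0)-\varrho*Dm_1(0)\big).
\]
The last bracket is $O(\gamma\ep)$, by the bound on $m_1$ in $H^2(-\tau,\tau)$. The operator $\Pc$ commutes with $D$ and with convolution in time. Hence $\ell$ has compact support in $(-S,S)$, and
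\[
\ell(0)=v^0(0),\qquad\|\ell\|_{C^2}\le\Lambda A,\qquad\Pc\ell\equiv O(\gamma\ep).
\]

\noindent\emph{Step 2: switching from $v^0$ to $\ell$.} Let $H(t)=H_0(t/\sigma)$, where $H_0$ is smooth, vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put
\[
v^1=v^0+H(\ell-v^0),\qquad g=\partial_t(v^0-\ell)(0)=O(A),\qquad h=(tH)'' .
\]
The function $h$ is supported in $[0,\sigma]$, with $|h|\le C/\sigma$ and $|h'|\le C/\sigma^2$. We have $\ell-v^0=-tg+O(t^2A)$ and $\partial_t(\ell-v^0)=-g+O(|t|A)$. So $\|v^1\|_{C^1}\le\Lambda A$ and $\|v^1\|_{C^2}\le\Lambda A/\sigma$, and \eqref{eq:comm} gives
\begin{equation}\label{eq:v1}
\Pc v^1\equiv-h(t)g+\mathbf 1_{[0,\sigma]}O(A)+O(\gamma\ep).
\end{equation}
The function $v^1$ has the prescribed initial state and zero final state. It remains to cancel the impulse $-hg$.

\smallskip
\noindent\emph{Step 3: translating a loop.} Write $\zeta=(\zeta_1,\zeta_2,\zeta'')$, and let $g_1$ be the first component of $g$. The field
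\[
\int_0^{\zeta_1}g(s,\zeta_2,\zeta'')\,ds-e_2\int_0^{\zeta_2}g_1(0,s,\zeta'')\,ds
\]
is divergence free, and its $\partial_1$ derivative is $g$. The segments of integration stay in $E_{R'}$. Dividing by $i$ if necessary and taking the symmetric part, we obtain a symmetric divergence-free $b=O(A)$ with $\partial_\eb b=g$.

Let $m$ be a loop through $b/a$ of accuracy $\gamma^{73}$. Since $A/a=\gamma^{-72}\ep$,
\begin{equation}\label{eq:m}
\Pc m\equiv O(\gamma\ep),\qquad\|m\|_{H^2(\R)}\le\Lambda\gamma^{-291}\ep .
\end{equation}
On $[0,\tau]$ we have $\partial_tDm\equiv(\Delta-L)Dm+\kappa\Delta m$. The right side is $O(A/a)$, by the bound in $H^2(-\tau,\tau)$. Therefore
\begin{equation}\label{eq:lip}
a\,\partial_\eb Dm(t)\equiv g+O(tA)\qquad\text{for }0\le t\le\tau .
\end{equation}

Take $\psi$ with $\psi=1$ for $t\le S/2$, $\psi=0$ near $S$, and $\|\psi\|_{C^2}\le\Lambda$. The uniform stream is $U(t)\eb$, where
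\[
W(t)=a\,\psi(t)\int_0^te^{-\lambda(t-s)}h(s)\,ds,\qquad U=DW .
\]
Then $W$ vanishes near $\pm S$, and
\[
\|W\|_{C^2}\le\Lambda a/\sigma^2\le\Lambda\gamma,\qquad|U|\le\Lambda a/\sigma\le\Lambda\gamma^{33}.
\]
By \eqref{eq:inv}, $\Pc(W\eb)=U'\eb+U\partial_\eb Y\equiv0$. Moreover $U=ah$ for $t\le S/2$, and $m=0$ for $t\ge S/2$. So \eqref{eq:lip} gives
\begin{equation}\label{eq:kick}
U\partial_\eb Dm\equiv h(t)g+\mathbf 1_{[0,\sigma]}O(A).
\end{equation}

\noindent\emph{Step 4: conclusion.} Let $\bar v=W\eb+m+v^1$ and $z=D(m+v^1)$. Then
\[
\Nc(\bar v)\equiv\big(\Pc v^1+U\partial_\eb Dm\big)+\Pc m+U\partial_\eb Dv^1+(z\cdot\nabla)z .
\]
In the first bracket, the impulses in \eqref{eq:v1} and \eqref{eq:kick} cancel. The term $\mathbf 1_{[0,\sigma]}O(A)$ has $L^4$ norm in time at most $\Lambda\sigma^{1/4}A\le\Lambda\gamma\ep$. The term $\Pc m$ is covered by \eqref{eq:m}. The last two terms are $O(\gamma^{26}\ep)$ and $O(\gamma^{-582}\ep^2)=O(\gamma^{18}\ep)$. Hence $\Nc(\bar v)\equiv F$ with $\|F\|_{L^4}\le\Lambda\gamma\ep$. Also, $\bar v$ has norm at most $\Lambda\gamma$ in $H^2$ and in $C^1$.

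Choose $C_*$ larger than all the constants that occur in $\Lambda$ and $R'$, so that $\Lambda\le\ep^{-\beta}=\gamma^{-1/2}$. Lemma \ref{lem:nl} then gives an exact solution $v$ within $\Lambda\gamma\ep$ of $\bar v$. Since $\bar v$ has zero final state, both estimates follow.
\end{proof}

\begin{Theorem}\label{th:hol}
Let $Y\in X_{R_0}$ be real, with $\|Y\|_{R_0}\le M$ and $\partial_1Y\equiv0$, and let $T>0$. There is $\ep_0>0$, depending only on $T,M,R_0,R_1,\lambda,\kappa$, such that any two real states of norm at most $\ep\le\ep_0$ in $X_{R_0}\times X_{R_0}$ are the initial and final states of a real solution of $\Nc(v)\equiv0$ on $[0,T]$, with $\|v\|_{H^2(0,T;X_{R_1})}\le4\ep^\beta$.
\end{Theorem}

\begin{proof}
Let $\delta_n=(n+n_0)^{-2}$ for $n\ge0$, and let $S_n$ be the corresponding value of $S$. Choose $n_0$ so large that every $\delta_n$ is admissible, $C_*\sum\delta_n\le R_0-R_1$ and $\sum2S_n<T/2$. Put $\epsilon_n=\ep^{(1+\beta)^n}$. If $\ep_0$ is small, then
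\[
\epsilon_n^\beta\le\exp(-\delta_n^{-C_*})\ \text{ for all }n,\qquad\sum_n\epsilon_n^\beta\le2\ep^\beta .
\]
Apply Proposition \ref{prop:step} with $(\delta_n,\epsilon_n)$ on consecutive intervals of length $2S_n$. The concatenated solution has $H^2$ norm at most $2\ep^\beta$ with values in $X_{R_1}$, and its state tends to zero. Extended by zero, it joins the initial state to zero on $[0,T/2]$.

Next, rotate the final state by \eqref{eq:wick}. The same argument with $\varsigma=-1$ steers it to zero for the rotated equation. Rotating back and translating in time, we obtain a real solution on $[T/2,T]$ that joins zero to the final state.
\end{proof}

We can now state the result for the original system.

\begin{Theorem}[exact controllability]\label{th:main}
Assume {\rm(H1)} and let $T,M>0$. There is $\ep_0>0$, depending only on $T,M,\Omega_0,R_0,\eta,\kappa,\lambda$, with the following property. Let $\bar y\in D(A_0)$ solve \eqref{eq:std} in $\Omega_0$ and satisfy {\rm(H2)}. Let $y_0,w_0,y_1,w_1\in D(A_0)$ satisfy
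\[
[y_i-\bar y]+[w_i-\bar y/\lambda]\le\ep\le\ep_0,\qquad i=0,1 .
\]
Then there is $u\in L^2((0,T)\times\Oc)^d$ for which \eqref{eq:cpl} has a strong solution with
\[
y(T)=y_1,\qquad w(T)=w_1 .
\]
If $\bar y=y_\infty$ is a steady state in all of $\Omega$, and the four differences also have $H^2(\Omega)$ norm at most $\ep$, then
\[
\|u\|_{L^2}+\|y-y_\infty\|_{H^1(0,T;H^2(\Omega))}\le C\ep^{1/1200},
\]
with $C$ independent of $\ep$ and of the two states. In particular, the choice $(y_1,w_1)=(y_\infty,y_\infty/\lambda)$, followed by $u=0$, gives $y(t)=y_\infty$ for all $t\ge T$.
\end{Theorem}

\begin{proof}
Choose $R_1<R_0$ with $\overline{\Omega_0}\subset B_{R_1}$. By the identity theorem, the holomorphic extensions of $\bar y$ and of the four differences are real and divergence free, and the extension $Y$ of $\bar y$ satisfies \eqref{eq:inv}. Let $v$ be given by Theorem \ref{th:hol}.

A divergence-free field $g$ on $B_{R_1}$ satisfies $g_i=\sum_j\partial_j\Psi_{ij}$, where
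\[
\Psi_{ij}(x)=\int_0^1s^{d-2}\big(g_i(sx)x_j-g_j(sx)x_i\big)\,ds .
\]
Take $\psi\in C_c^\infty(\Omega_0)$ equal to $1$ near $K$, and put $(\mathcal Eg)_i=\sum_j\partial_j(\psi\Psi_{ij})$. Since $\Psi$ is skew-symmetric, $\mathcal E$ maps the real elements of $X_{R_1}$ boundedly into $D(A_0)$. Also $\mathcal Eg=g$ near $K$. Define
\[
w=\bar y/\lambda+\mathcal Ev+w^\sharp,\qquad y=Dw,
\]
where $w^\sharp$ is the cubic polynomial in $t$ for which $(y,w)$ takes the prescribed values at $0$ and $T$. Its coefficients belong to $D(A_0)$ and vanish near $K$.

Near $K$, the pair $(y,w)$ solves the uncontrolled equation with pressure $\bar q+q_v$, where $\bar q$ is the pressure of $\bar y$ and $\nabla q_v=-\Nc(v)$. Set $q=\psi(\bar q+q_v)$, and let $u$ be the left side of the momentum equation minus $f_\infty$. Then $u\in L^2$ and $u$ vanishes near $K$. If $\bar y=y_\infty$, take $q=q_\infty+\psi q_v$ instead, with $q_v(t,0)=0$. The estimate then follows from the bound on $v$.
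\end{proof}

We return to \eqref{eq:int}, in which the initial memory is zero.

\begin{Corollary}\label{cor}
Assume {\rm(H1)}. There is $\ep_1>0$ with the following property. Let $f_\infty$ be a gradient in $\Omega_0$, and let $y_\infty$ be a steady state such that either
\begin{itemize}
\item[(a)] $[y_\infty]\le\ep_1$, or
\item[(b)] $y_\infty$ satisfies {\rm(H2)} for some $M$, and $(y_\infty\cdot\nabla)y_\infty$ is a gradient in $\Omega_0$.
\end{itemize}
Then there is $T_*<\infty$ such that, for every $y_0\in D(A_0)$ with $[y_0]\le\ep_1$, some $L^2$ control vanishing after $T_*$ gives a strong solution of \eqref{eq:int} with $y(t)=y_\infty$ for all $t\ge T_*$.
\end{Corollary}

\begin{proof}
The field $\bar y=0$ solves \eqref{eq:std} in $\Omega_0$, so Theorem \ref{th:main} gives (a). In case (b), first steer $(y_0,0)$ to $(0,0)$ in the same way. Each field $sy_\infty$, $0\le s\le1$, solves \eqref{eq:std} in $\Omega_0$ and satisfies (H2) with the same $M$. Thus $\ep_0$ does not depend on $s$. Finitely many applications of Theorem \ref{th:main} move the state $s(y_\infty,y_\infty/\lambda)$ from $s=0$ to $s=1$.
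\end{proof}

\begin{Remark}\label{rem:lin}
The convective term is indispensable. Remove it from \eqref{eq:cpl}, and take $f_\infty=0$ and $w_0=0$. Suppose that, in a ball disjoint from $\Oc$, the vorticity $\omega_0=\curl y_0$ is not identically zero and satisfies $\Delta\omega_0=-k\omega_0$. An example is $y_0=\ep\sin(x_2)e_1$ in that ball. If $(y,w)(T)=0$, then $\Theta(\mu)=\int_0^Te^{-\mu t}\curl w\,dt$ is entire in $\mu$, and in the ball
\[
\big(\mu(\mu+\lambda)-(\mu+\nu_0)\Delta\big)\Theta(\mu)=\omega_0 .
\]
At $\mu=-\nu_0$ we have $\mu(\mu+\lambda)=\kappa\nu_0\ne0$. So this equation determines the Taylor coefficients of $\Theta$ at $-\nu_0$ recursively. It follows that $\Theta(\mu)=\omega_0/\big(\mu(\mu+\lambda)+k(\mu+\nu_0)\big)$, which is not entire. Hence no control brings this datum to rest.
\end{Remark}

\section{Necessity of Analyticity}\label{sec:nec}
In this section $\Oc$ is arbitrary, and neither (H1) nor (H2) is assumed. Decay is measured in the spaces used in \cite{ABM}.

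\begin{Theorem}\label{th:nec}
Let $y_\infty$ be a steady state, and let $(y,w)$ be a strong solution of \eqref{eq:cpl} on $(0,\infty)$, with any control. Suppose that for some $\nu>\nu_0$,
\[
e^{\nu t}(y-y_\infty)\in L^2(0,\infty;H^2(\Omega))\cap H^1(0,\infty;L^2(\Omega)).
\]
If $y_\infty$ and $w_0$ are real analytic in an open set $\Omega_1\subset\Omega\setminus\overline{\Oc}$, then so is $y_0$.
\end{Theorem}

\begin{proof}
We prove analyticity at a point of $\Omega_1$, which we take as the origin. Let $Q=(-2\rho,2\rho)^d\Subset\Omega_1$, with $\rho$ small. Here $f\equiv g$ means that $\curl(f-g)=0$ in $Q$.

\smallskip
\noindent\emph{Step 1: an equation for the initial velocity.} Put $z=y-y_\infty$ and $v=w-y_\infty/\lambda$, and let
\begin{gather*}
N(z)=(y_\infty\cdot\nabla)z+(z\cdot\nabla)y_\infty+(z\cdot\nabla)z,\qquad\Gamma(z)=\nu_0z-N(z),\\
J_\infty f(t)=-\int_t^\infty e^{\nu_0(s-t)}f(s)\,ds .
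\end{gather*}
The field $r=z-\Delta v$ satisfies
\[
r_t+\nu_0r\equiv\Gamma(z),\qquad\kappa r\equiv\kappa z-z_t+\Delta z-N(z).
\]
By the first relation, $\curl(r-J_\infty\Gamma(z))$ is $e^{-\nu_0t}$ times a fixed distribution. By the second, its product with $e^{\nu t}$ is square integrable in time. So it vanishes, and $\Fc(z)\equiv0$, where
\[
\Fc(z)=\big(z_t-\Delta z-\kappa z+N(z)+\kappa J_\infty\Gamma(z),\ \ z(0)-\Delta v(0)-J_\infty\Gamma(z)(0)\big).
\]
We regard $v(0)$ as a given analytic field. Let $\mathbb E$ be the space of fields $z$ with $e^{\nu t}z\in L^2(H^2(Q))\cap H^1(L^2(Q))$. Let $\mathbb F$ be the space of pairs $(f,g)$ with $e^{\nu t}f\in L^2(L^2(Q))$ and $g\in H^1(Q)$. The product estimates
\[
\|z\cdot\nabla z'\|_{L^2}\le C\|z\|_{H^1}\|z'\|_{H^2},\qquad\|z\cdot\nabla z'\|_{H^1}\le C\|z\|_{H^2}\|z'\|_{H^2}
\]
show that $\Fc:\mathbb E\to\mathbb F$ is a continuous polynomial map.

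\smallskip
\noindent\emph{Step 2: localized translations.} Take $\psi\in C_c^\infty(B_\rho)$ equal to $1$ near $0$. For small $h\in\R^d$, put
\[
\Phi_h(x)=x+\psi(x)h,\qquad T_hz=(\det\Phi_h')(\Phi_h')^{-1}\,z\circ\Phi_h,\qquad S_hf=(\Phi_h')^{\mathsf t}\,f\circ\Phi_h .
\]
The map $T_h$ preserves divergence-free fields, and $S_h$ preserves curl-free fields. Let $\Fc_h=S_h\Fc T_h^{-1}$. By the chain rule, its coefficients are built from $\Phi_h'$ and its derivatives, and from derivatives of $y_\infty$ and $v(0)$ evaluated at $\Phi_h$. They are analytic in $h$ with values in every $C^k(\overline Q)$. So $(h,z)\mapsto\Fc_h(z)\in\mathbb F$ is analytic.

Let $\mathbb E_\sharp$ and $\mathbb F_\sharp$ be the subspaces of $Q$-periodic, divergence-free fields of zero mean, and let $\Pb_\sharp$ be the corresponding orthogonal projection. Take $\chi_0\in C_c^\infty(Q)$ with $\chi_0=1$ on $B_\rho$, $0\le\chi_0\le1$ and $|\nabla\chi_0|\le C/\rho$. With $\Sc b=(b_t-\Delta b,b(0))$, define the analytic map
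\[
\mathcal G(h,b)=\Sc b+\Pb_\sharp\chi_0\big[\Fc_h(z+b)-\Fc(z)-\Sc b\big]\in\mathbb F_\sharp,\qquad b\in\mathbb E_\sharp .
\]
The field $b_h=T_hz-z$ is divergence free with compact support in $B_\rho$, so it belongs to $\mathbb E_\sharp$. It tends to $0$ there as $h\to0$. The difference $\Fc_h(T_hz)-\Fc(z)$ is curl free with compact support in $B_\rho$. Hence $\mathcal G(h,b_h)=0$.

\smallskip
\noindent\emph{Step 3: invertibility.} Use the norm $\|e^{\nu t}f\|_{L^2(L^2)}+\|\nabla g\|_{L^2}$ on $\mathbb F_\sharp$. For small $\rho$, Fourier series show that $\Sc$ is an isomorphism and that $\|e^{\nu t}\nabla^2b\|_{L^2(L^2)}\le C\|\Sc b\|$, with $C$ independent of $\rho$. We have $\partial_b\mathcal G(0,0)=\Sc+\Rc$, where, with $N'b=(y\cdot\nabla)b+(b\cdot\nabla)y$,
\[
\Rc_1b=\Pb_\sharp\chi_0\big[N'b-\kappa b+\kappa J_\infty(\nu_0b-N'b)\big],\qquad\Rc_2b=-\Pb_\sharp\chi_0J_\infty(\nu_0b-N'b)(0).
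\]
The scaled Sobolev and Poincar\'e inequalities give $\|b\|_{L^\infty}+\|\nabla b\|_{L^3}\le C\rho^{1/2}\|\nabla^2b\|_{L^2}$, and then
\begin{align*}
\|b\|_{L^2}+\|N'b\|_{L^2}&\le C\rho^{1/2}(1+\|y\|_{H^1(\Omega)})\|\nabla^2b\|_{L^2},\\
\|\nabla(\chi_0b)\|_{L^2}+\|\nabla(\chi_0N'b)\|_{L^2}&\le C(1+\|y\|_{H^2(\Omega)})\|\nabla^2b\|_{L^2}.
\end{align*}
By the first bound, $\|\Rc_1\Sc^{-1}\|\le C\rho^{1/2}$. By the second,
\[
\|\nabla\Rc_2b\|_{L^2}\le C\int_0^\infty k(t)\,e^{\nu t}\|\nabla^2b\|_{L^2}\,dt,\qquad k=e^{(\nu_0-\nu)t}(1+\|y\|_{H^2(\Omega)})\in L^2(0,\infty).
\]
So $\Rc_2\Sc^{-1}$ is bounded uniformly in $\rho$. For $b=\Sc^{-1}(0,g)=e^{t\Delta}g$, splitting the integral at $t=\rho$ gives the better bound $C(\|k\|_{L^2(0,\rho)}+e^{-c/\rho})\|\nabla g\|_{L^2}$.

Thus, in the block matrix of $\Rc\Sc^{-1}$, the lower left entry is bounded and the other three entries tend to $0$ with $\rho$. Its square therefore tends to $0$. We fix $\rho$ so small that $\Sc+\Rc$ is invertible.

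By the analytic implicit function theorem and its uniqueness statement, $h\mapsto b_h$ is analytic near $0$. On a ball $B$ about the origin where $\psi=1$, we have $(T_hz)(0,x)=z(0,x+h)$. So $h\mapsto z(0,\cdot+h)\in L^2(B)$ is analytic, and $\|\partial^\alpha z(0)\|_{L^2(B)}\le C^{|\alpha|+1}\alpha!$ for all multi-indices $\alpha$. Hence $y_0=y_\infty+z(0)$ is analytic in $B$.
\end{proof}

\begin{Remark}
Theorem \ref{th:nec} says nothing when $\Oc$ is dense, and then the obstruction can indeed disappear. There are dense open sets $\Oc$ of arbitrarily small measure from which, for any $f_\infty\in H^1$, any two states with components in $D(A_0)\cap H^3$ can be joined in any time. The proof adapts Alberti's construction \cite{Alb}.

Join the two states by a cubic polynomial $w(t)$, with $y=Dw$. Let $g(t)\in H^1$ be the residual of the momentum equation without pressure, extended linearly to $\R^d$. Write $g=\sum_{j\ge0}g_j$ as a sum of successive differences of dyadic averages. Then $g_j$ is constant on the dyadic cubes of side $2^{-j}$, and $\|g_j\|_{L^2}\le C2^{-j}\|g\|_{H^1}$. Let $d_j(x)$ be the distance to the faces of these cubes, and let $x_j(x)$ be the centre of the cube containing $x$. For small $\mu>0$, put
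\[
\Oc=\Omega\cap\bigcup_j\{d_j<\mu4^{-j}\},\qquad\pi_j=\min(1,4^jd_j/\mu)\;g_j\cdot(x-x_j).
\]
Then $|\Oc|\le C\mu$, $\nabla\pi_j=g_j$ almost everywhere in $\Omega\setminus\Oc$, and $\|\pi_j\|_{H^1}\le C_\mu2^{j/2}\|g_j\|_{L^2}$. So $u=g-\nabla\sum_j\pi_j$ is an $L^2$ control vanishing outside $\Oc$, and the pressure is $-\sum_j\pi_j$.
\end{Remark}

\end{document}
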